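# How Many Processors Replace Co-coercivity? Thresholds for Distributed Extra-gradient under Relative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone Lipschitz variational inequalities solved by $K$ processors whose stochastic dual vectors have relative variance $c$. The quantized generalized extra-gradient method (Q-GenX) of Ramezani-Kebrya et al. (2023) has gap $O(1/T)$ for co-coercive operators, and its authors ask whether that assumption can be relaxed. We show that the answer is governed by two thresholds in $K$. Over all bounded non-increasing step-size rules, the best worst-case rate is $\Theta(1/T)$ if $K>c$ and $\Theta(1/\sqrt{T\log T})$ if $K<c$. For the adaptive rule of Q-GenX, the threshold is instead of order $c(1+D^2)$, where $D$ is the initial distance to a solution. Hence, for every $K$ and every $c>0$, this rule falls back to $1/\sqrt T$ on some planar bilinear game. The cause is a resonance between the noise and the step-size. Our results also determine the critical ratio for methods that separate the extrapolation and update step-sizes.

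## 1 Introduction

Convex minimization, convex-concave min-max problems and monotone games share one formulation. Given a monotone operator $A:\mathbb R^d\to\mathbb R^d$, one seeks $x^*$ with

$$\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathbb R^d, \tag{VI}$$

or equivalently $A(x^*)=0$. At scale, $K$ processors estimate $A$, compress their estimates and average them.

Ramezani-Kebrya et al. (2023) designed Q-GenX for this setting. One adaptive step-size gives the rate $O(1/\sqrt T)$ for bounded noise and $O(1/T)$ for *relative* noise, whose variance is at most $c\|A(x)\|^2$. The fast rate is proved under co-coercivity, which excludes bilinear games. Relaxing this assumption is one of their open problems. Later work avoids co-coercivity by changing the algorithm, which leaves three questions about the original one:

1. When can some step-size rule keep the fast rate?
2. When none can, what is the best rate?
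3. Does the adaptive rule succeed whenever a tuned rule does?

### 1.1 Summary of contributions

- For $K<c$, we construct a three-dimensional instance on which every bounded non-increasing step-size rule has expected gap $\Omega(1/\sqrt{T\log T})$. The rule may know the instance, the horizon and all past samples. An explicit schedule matches this bound, including the logarithm. For $K>c$, the best rate is $\Theta(1/T)$.

- The adaptive rule of Q-GenX keeps the fast rate if $K>c(1+D^2)$ and loses it if $K<c\max\{1,(8+D^2)/16\}$. So no fixed number of processors replaces co-coercivity for this rule. The counterexample persists under every sufficiently fine quantizer.

- If the extrapolation step is $r$ times the update step, the critical ratio is exactly $r=(1+c/K)/2$. No constant ratio protects the adaptive rule for all $D$. A slightly slower decay of the step-size does, whenever $r$ exceeds the critical ratio.

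### 1.2 Related work

The generalized extra-gradient template and its adaptive analysis under co-coercivity are due to Antonakopoulos et al. (2021). Hsieh et al. (2022) obtain constant regret under relative noise without co-coercivity by separating the two step-sizes sufficiently. Their adaptive version lets the ratio grow. Nguyen et al. (2025) use two step-sizes for quantized optimistic dual averaging. Novoselov et al. (2026) show that the minimax gap over *all* algorithms is of order $1/T$ for every $K$ and $c$, using batches whose size depends on $c$. Our lower bounds therefore concern the Q-GenX family, and they show when a change such as separation or batching is necessary.

The closest negative result is by Chavdarova et al. (2019), who show that constant-step stochastic extra-gradient can diverge in mean square on a finite-sum bilinear game. The second-moment instability behind our first threshold is already visible there. Hsieh et al. (2020) prove non-convergence under additive noise, and Yoon and Loizou (2026) give gap counterexamples for step-sizes that are not square-summable. These results do not cover dual-averaging updates, where lowering the step-size also moves the iterate and can damp the instability. They also do not identify the best rate over data-dependent rules. We know of no earlier example in which the adaptive step-size itself creates the instability.

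## 2 Problem setup

**Assumption 1 (Operator).** $A$ is monotone and $L$-Lipschitz, and has a zero $x^*$ with $\|x^*\|\le D$.

Methods start at the origin. We use the test domain $\mathcal C=\{x:\|x\|\le2D\}$ and the restricted gap

$$\operatorname{Gap}(\hat x)=\sup_{x\in\mathcal C}\langle A(x),\hat x-x\rangle .$$

It is non-negative because $x^*\in\mathcal C$.

**Assumption 2 (Relative noise).** When the processors query $x$, the decoded vectors $\hat V_1,\dots,\hat V_K$ are independent conditionally on the past, and satisfy

$$\|\hat V_k\|\le M,\qquad \mathbb E\hat V_k=A(x),\qquad \mathbb E\|\hat V_k-A(x)\|^2\le c\|A(x)\|^2 .$$

Here $c>0$ accounts for both sampling and compression. An oracle of relative variance $c_0$, followed by an unbiased quantizer of relative variance $\epsilon_Q$, gives $c=c_0+\epsilon_Q(1+c_0)$.

## 3 Generalized extra-gradient and two hard instances

### 3.1 System model and step-size rules

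Write $V_s=\frac1K\sum_k\hat V_{k,s}$ and fix $r\ge0$. Starting from $Y_1=0$, we consider

$$X_t=\gamma_tY_t,\qquad X_{t+1/2}=X_t-r\gamma_tV_t,\qquad Y_{t+1}=Y_t-V_{t+1/2}, \tag{GenX}$$

with output $\bar X_T=\frac1T\sum_{t\le T}X_{t+1/2}$. The vectors $\hat V_{k,t+1/2}$ are drawn at $X_{t+1/2}$. There are two variants, and all our results hold for both.

- In *dual extrapolation* (DE), $\hat V_{k,t}$ is a fresh sample at $X_t$.
- In *optimistic dual averaging* (OptDA), $\hat V_{k,t}=\hat V_{k,t-1/2}$, and the first sample is drawn at $X_{1/2}=0$.

These members of Q-GenX have $r=1$. Its third member, dual averaging, has the iterates of $r=0$.

Let $\mathcal F_t$ contain the internal randomness and everything drawn before iteration $t$. Fix $\bar\gamma>0$. A rule is *admissible* if $\gamma_t$ is $\mathcal F_t$-measurable and $\bar\gamma\ge\gamma_1\ge\gamma_2\ge\dots>0$. It may depend on $T$ and on the instance. The rule of Q-GenX, for which $\gamma_1=K$, is

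$$\gamma_t=\frac1{b_t},\qquad b_t^2=\frac1{K^2}+\sum_{s<t}\Gamma_s,\qquad \Gamma_s=\frac1{K^2}\sum_{k=1}^K\|\hat V_{k,s+1/2}-\hat V_{k,s}\|^2 . \tag{Ada}$$

Throughout, we set

$$\rho=c/K,\qquad \Delta=2r-1-\rho .$$

For $r=1$, the condition $\Delta>0$ reads $K>c$.

### 3.2 Hard instances

We identify $\mathbb R^2$ with $\mathbb C$. Each oracle call uses a fresh uniform sign $\omega\in\{\pm1\}$. Lemma 2 modifies both examples outside a large ball so that their oracles are bounded.

**Example 1 (A rotation pressing on a wall).** For $(u,z)\in\mathbb R\times\mathbb C$ and $0<\epsilon\le1$, let

$$\psi=\sqrt{1+|z|^2},\qquad f=\min\{1,(u+\psi-4)_+\},$$

$$A(u,z)=\Big(\epsilon(u-1)+\min\{u,0\}+f,\ \ iz+\frac{f}{\psi}z\Big).$$

This is a skew linear map plus the gradient of a smooth convex function. It is therefore monotone and Lipschitz, uniformly in $\epsilon$, and it vanishes at $(1,0)$.

The oracle returns the first component $A^u$ exactly. To the second it adds $\sqrt c\,\omega\,iz$ if $z\ne0$, and $\sqrt c\,\omega A^u$ if $z=0$. Its variance is at most $c\|A\|^2$.

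The idea is that small steps cannot move $u$ from $0$ to $1$ in time. Larger steps make the noisy rotation grow until it meets the wall $u+\psi=4$, and the wall pushes $u$ back.

**Example 2 (A resonant bilinear game).** On $\mathbb C$, let $A(x)=i\lambda(x-D)$ with $\lambda>0$. This is the operator of $\min_u\max_v\lambda(D-u)v$. Writing $D-x=Re^{i\theta}$, the oracle returns

$$\big(1+\sqrt{c\,m(\theta)}\,\omega\big)A(x),$$

where $m$ is a smooth periodic function with values in $(0,1]$.

We make $m$ large on the side of the orbit that faces the origin. There the noise lowers $\gamma_t$. Since $X_t=\gamma_tY_t$, this pulls the iterate toward the origin and away from the solution, once in every revolution.

## 4 Theoretical guarantees

Asymptotic notation may hide dependence on $c,K,r,L,M,D,\bar\gamma$ and on the function $\varphi$ below, but not on $T$ or $d$. All proofs are in the appendix.

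**Theorem 1 (Lower bound for every step-size rule).** *Let $\Delta<0$. For every sufficiently large $T$, there is an instance in $\mathbb R^3$ satisfying Assumptions 1 and 2 on which every admissible rule has*

$$\mathbb E\operatorname{Gap}(\bar X_T)=\Omega\Big(\frac1{\sqrt{T\log T}}\Big).$$

*The bound holds for every output in the convex hull of $\{X_t,X_{t+1/2}:t\le T\}$. For $\Delta\ge0$, the same statements hold with $\Omega(1/T)$.*

The instance transmits its vectors without compression. Below the threshold, relative noise thus improves on $1/\sqrt T$ by at most a factor $\sqrt{\log T}$. That factor can be gained.

**Theorem 2 (Matching schedule).** *Under Assumptions 1 and 2, let $\gamma_t=\eta/\sqrt{\min\{t,\lceil T/\ln T\rceil\}}$ with a sufficiently small constant $\eta>0$. Then, for every value of $\Delta$,*

$$\mathbb E\operatorname{Gap}(\bar X_T)=O\Big(\frac1{\sqrt{T\log T}}\Big).$$

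We now turn to the rule (Ada). Define

$$\Lambda(D)=\sup_{0<R<D}\ \frac1{2\pi}\int_0^{2\pi}\big(1-2R^2+2RD\cos\theta\big)_+\,d\theta .$$

Letting $R\to0$ gives $\Lambda(D)\ge1$. Taking $R=D/4$ and using $y_+\ge y(1+\cos\theta)/2$ gives $\Lambda(D)\ge(8+D^2)/16$.

**Theorem 3 (Resonance of the adaptive rule).** *Suppose $\rho\Lambda(D)>2r-1$. There are a function $m$ and constants $C,\lambda_0,\delta_0>0$ with the following property. Run (GenX) with (Ada) on Example 2 with $0<\lambda\le\lambda_0$. Pass each oracle output through an unbiased compression satisfying $\|Q(v)-v\|\le\delta\|v\|$ almost surely, where $0\le\delta\le\delta_0$. Then*

$$\limsup_{T\to\infty}\ T^{1/2+C\delta}\,\mathbb E\operatorname{Gap}(\bar X_T)>0 .$$

*If $\delta=0$, then $\inf_t\|X_t-x^*\|>0$ with probability at least $1/2$.*

This instance does not depend on $T$. In the plane, the quantizer of Q-GenX meets the hypothesis whenever consecutive levels differ by at most $\delta/2$, even if the levels are updated over time. Since $\Lambda(D)\to\infty$, the theorem applies to every $K$, $r$ and $c>0$ once $D$ is large.

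The next result shows that the quadratic dependence on $D$ is correct, and how to remove it.

**Theorem 4 (Fast rate without co-coercivity).** *Let $\varphi:(0,\infty)\to(0,\infty)$ be non-decreasing and unbounded, with $\varphi(b)/b$ non-increasing. Put $\kappa=\lim_{b\to\infty}\varphi(b)/b$ and use $\gamma_t=1/\varphi(b_t)$. Under Assumptions 1 and 2,*

$$\Delta>\kappa^2\rho D^2\quad\Longrightarrow\quad\mathbb E\operatorname{Gap}(\bar X_T)=O(1/T).$$

*For every $r>1/2$, the bound $\mathbb E\operatorname{Gap}(\bar X_T)=O(1/\varphi(\sqrt T))$ holds even without the variance condition in Assumption 2.*

The rule (Ada) is the case $\varphi(b)=b$. The parameter-free choice $\varphi(b)=b/\ln(e+b)$ has $\kappa=0$. It is fast whenever $\Delta>0$ and loses one logarithm under absolute noise. The choice $\varphi(b)=1/\bar\gamma+\sqrt b$ also has $\kappa=0$ and is admissible for the given $\bar\gamma$.

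**Corollary 1 (Thresholds for Q-GenX).** *For $r=1$, the worst-case expected gap under Assumptions 1 and 2 is as follows.*

| Processors | Best admissible rule | Rule (Ada) |
|---|---|---|
| $K<c$ | $\Theta(1/\sqrt{T\log T})$ | $O(1/\sqrt T)$, and not $o(1/\sqrt T)$ |
| $c<K<c\Lambda(D)$ | $\Theta(1/T)$ | $O(1/\sqrt T)$, and not $o(1/\sqrt T)$ |
| $K>c(1+D^2)$ | $\Theta(1/T)$ | $\Theta(1/T)$ |

The two bounds on the threshold of (Ada) differ by a factor of at most $16$, and their ratio tends to $1$ as $D\to0$.

## 5 Conclusions

Averaging over processors can take the place of co-coercivity in Q-GenX. With the best step-size, this happens once $K$ exceeds the relative variance. With the original adaptive step-size, the required $K$ also grows quadratically with the distance to the solution.

We have not determined the rate on the boundary $\Delta=0$, or the exact threshold of (Ada) between $c\Lambda(D)$ and $c(1+D^2)$. Theorem 1 also assumes non-increasing step-sizes, as the analysis of Q-GenX does.

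## A Appendix

**Notation.** The constant $C$ may change from line to line. Symbols introduced in a proof are local to it. We write

$$U_t=V_{t+1/2}-A(X_{t+1/2}),\qquad W_t=\|V_{t+1/2}\|^2-2r\langle V_{t+1/2},V_t\rangle,\qquad J_t=(\gamma_{t-1}-\gamma_t)\|Y_t\|^2,$$

with $J_1=0$. Unmarked sums run over $1\le t\le T$.

To treat DE and OptDA together, we often condition on $\mathcal F_{t-1}$, since both $V_t$ and $V_{t+1/2}$ are drawn afterwards. A sum of $\mathcal F_{t+1}$-measurable terms that have mean zero given $\mathcal F_{t-1}$ splits into two martingales, over even and odd $t$.

The first lemma refines the template inequality of Ramezani-Kebrya et al. (2023) by keeping the terms $J_t$. Its proof uses the auxiliary sequence of Nemirovski et al. (2009).

**Lemma 1 (Template inequalities).** *For every admissible rule and all bounded unbiased dual vectors,*

$$\mathbb E\sum J_t\le D^2\,\mathbb E\gamma_T^{-1}+\mathbb E\sum\gamma_tW_t, \tag{A.1}$$

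$$T\,\mathbb E\operatorname{Gap}(\bar X_T)\le4D^2\,\mathbb E\gamma_T^{-1}+\tfrac12\mathbb E\sum\gamma_t\big(W_t+\|U_t\|^2\big). \tag{A.2}$$

*Proof.* The updates give $2\langle V_{t+1/2},X_{t+1/2}\rangle=\gamma_t(\|Y_t\|^2-\|Y_{t+1}\|^2+W_t)$. Sum over $t$ and use $2\langle Y_{T+1},x\rangle\le\gamma_T\|Y_{T+1}\|^2+\|x\|^2/\gamma_T$. For every $x$, this yields

$$2\sum\langle V_{t+1/2},X_{t+1/2}-x\rangle\le\|x\|^2/\gamma_T+\sum\gamma_tW_t-\sum J_t. \tag{A.3}$$

At $x=x^*$ the left side has non-negative expectation, which proves (A.1).

Let $X'_t=\gamma_t\sum_{s<t}U_s$. The same calculation with $r=0$ and the vectors $-U_t$ gives

$$2\sum\langle-U_t,X'_t-x\rangle\le\|x\|^2/\gamma_T+\sum\gamma_t\|U_t\|^2 .$$

Add this to (A.3). By monotonicity, $T\operatorname{Gap}(\bar X_T)\le\sup_{x\in\mathcal C}\sum\langle A(X_{t+1/2}),X_{t+1/2}-x\rangle$. Since $\mathbb E\langle U_t,X'_t-X_{t+1/2}\rangle=0$, we obtain (A.2). ∎

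**Lemma 2 (Truncation).** *Let $A$ be monotone and $L$-Lipschitz, with a zero in the ball $\|x\|\le R$. Some monotone $13L$-Lipschitz operator, bounded by $20LR$, agrees with $A$ on this ball.*

*Proof.* Let $\chi(x)=\min\{1,(3-\|x\|/R)_+\}$ and $P(x)=\min\{2R,(\|x\|-R)_+\}\,x/\|x\|$. Take $\chi A+8LP$. Almost everywhere its Jacobian is $\chi\nabla A+A\nabla\chi^\top+8L\nabla P$.

The middle term vanishes outside the shell $2R<\|x\|<3R$ and has norm at most $4L$ on it. The matrix $\nabla P$ is symmetric, satisfies $0\preceq\nabla P\preceq I$, and is at least $I/2$ on the shell. So the Jacobian has norm at most $13L$ and a positive semidefinite symmetric part. Finally, $\|\chi A\|\le4LR$ and $\|8LP\|\le16LR$. ∎

Outside the ball, we let the oracle return the modified operator exactly.

## B Proof of Theorem 1 (lower bound for every step-size rule)

Truncate Example 1 outside the ball of radius $10$. Its oracle is then bounded by some $M_0$ independent of $\epsilon$.

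If we replace $A(x)$ by $\lambda A(x/D)$ and scale the oracle likewise, then $X_t/D$ follows the original dynamics with steps $\lambda\gamma_t/D$, and the gap is multiplied by $\lambda D$. A small constant $\lambda$ meets the prescribed $L$ and $M$. It therefore suffices to treat the unscaled example, with $D=1$ and $\bar\gamma\le1$ a sufficiently small constant. In particular, we assume $(1+r)\bar\gamma M_0\le1/100$.

Write $X_t=(u_t,z_t)$. Let $w_t$ be the complex component of $Y_t$, and put $f_t=f(X_{t+1/2})$. We show that, with probability bounded away from zero,

$$u_t\le1/2\qquad\text{for all }t\le T. \tag{B.1}$$

Every allowed output then has first coordinate at most $0.51$. Since $A(3/4,0)=(-\epsilon/4,0)$, its gap is at least $\epsilon/20$.

For the bound $\Omega(1/T)$, turn off the noise and take $\epsilon=1/(2(1+r)T)$. By induction all points lie in $[0,1/2]\times\{0\}$, where $\|A\|\le\epsilon$. So (B.1) holds.

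From now on, let $\mu=-\Delta>0$ and $\epsilon^2=\mu/(1000\,T\ln T)$, with $T$ large. If $\gamma_1\le T^{-2}$, then $|u_t|\le M_0/T$ and (B.1) holds. We may thus assume $\gamma_1>T^{-2}$.

**Step 1: the iterates stay bounded.** We claim that $X_t\in B=\{|u|\le2,\ |z|\le9\}$ for all $t$. The point $X_{t+1}$ lies on the segment from $0$ to $X_t^+=X_t-\gamma_tV_{t+1/2}$. So it suffices to show that $X_t\in B$ implies $X_t^+\in B$. The points $X_t$, $X_{t+1/2}$ and $X_t^+$ are within $1/100$ of one another, and only three cases need checking.

- If $u_t>3/2$, then $A^u(X_{t+1/2})\ge0$, so $u_t^+\le u_t$.
- If $u_t<-3/2$, then $A^u(X_{t+1/2})\le0$, so $u_t^+\ge u_t$.
- If $|z_t|>8$, then $f_t=1$ and $\langle V^z_{t+1/2},z_{t+1/2}\rangle\ge7$. Hence $|z_t^+|^2\le|z_t|^2-14\gamma_t+(1+2r)\gamma_t^2M_0^2\le|z_t|^2$.

Thus the truncation is never seen. Moreover, $f_t>0$ forces $|z_{t+1/2}|>1.7$ and hence $\gamma_t|w_{t+1}|=|z_t^+|\ge1$. Therefore

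$$f_t>0\quad\Longrightarrow\quad|w_{t+1}|\ge1. \tag{B.2}$$

**Step 2: the rotation starts.** Let $\xi_t$ and $\xi'_t$ be the averages of $1+\sqrt c\,\omega$ over the $K$ signs used in $V_{t+1/2}$ and $V_t$, respectively. With probability at least $1/16$, both $\xi_1$ and $\xi_1'$ are at least $1+\sqrt c/K$. We work on this event.

If $r=0$, then $w_2=\epsilon(\xi_1-1)$. If $r>0$, then $w_2=-i\xi_1r\gamma_1\epsilon(\xi_1'-1)$. In both cases $|w_2|\ge\gamma_1\epsilon/C$.

For $t\ge2$, put $p_t=V_t^z/w_t$ and $q_t=i\xi_t+a_t$, where $a_t=f_t/\psi(z_{t+1/2})\in[0,f_t]$. As long as the queried points have $z\neq0$,

$$w_{t+1}=w_t(1-y_t),\qquad y_t=\gamma_tq_t(1-rp_t).$$

In DE, $p_t=\gamma_t(i\xi_t'+a_t')$ for some $a_t'\in[0,1]$. In OptDA, $p_2=-1$ and $p_{t+1}=y_t/(1-y_t)$. By induction, $|y_t|\le C\gamma_t\le1/2$ and $1-rp_t\ne0$ for all $t\ge2$. So the queried points do keep $z\ne0$, and $|w_4|\ge|w_2|/4\ge T^{-3}$. In OptDA we also get $p_t=\gamma_{t-1}(i\xi'_t+a_{t-1})+O(\gamma_{t-2}^2)$ for $t\ge4$.

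**Step 3: the wall must absorb the growth.** We use $\ln|1-y|^2=-2\operatorname{Re}y-\operatorname{Re}y^2+O(|y|^3)$. In both variants, for $t\ge4$,

$$\ln\frac{|w_{t+1}|^2}{|w_t|^2}\ge\gamma_{t-1}^2\zeta_t-3\gamma_tf_t-C\gamma_{t-1}^3-C(\gamma_{t-2}-\gamma_t),\qquad\zeta_t=\xi_t^2-2r\xi_t\xi_t'. \tag{B.3}$$

The last error term pays for replacing neighboring step-sizes by $\gamma_{t-1}$, and it telescopes.

The variable $\zeta_t$ is bounded, independent of $\mathcal F_{t-1}$, and has mean $1+\rho-2r=\mu$. By Hoeffding's lemma,

$$\mathbb E\exp\sum_t\big(\gamma_{t-1}^2(\mu-\zeta_t)-C\gamma_{t-1}^4\big)\le1$$

when $t$ ranges over the even, or the odd, indices of a fixed interval. Apply Markov's inequality at level $T^3$, and take a union bound over intervals and parities. Except with probability $2/T$, (B.3) then gives, for all $4\le t_1\le t_2\le T+1$,

$$\ln\frac{|w_{t_2}|^2}{|w_{t_1}|^2}\ge\sum_{t=t_1}^{t_2-1}\Big(\frac\mu2\gamma_t^2-3\gamma_tf_t\Big)-7\ln T. \tag{B.4}$$

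Given $t\geq4$, apply (B.4) starting just after the last $s\in[4,t)$ with $f_s>0$, or from $4$ if there is none. With (B.2), this gives $|w_t|\ge T^{-7}$. Also $|w_t|\le M_0T\le T^2$. So the left side of (B.4) is at most $18\ln T$. Every interval $I\subseteq[4,T]$ therefore satisfies

$$\sum_{s\in I}\gamma_sf_s\ge\frac\mu6\sum_{s\in I}\gamma_s^2-9\ln T. \tag{B.5}$$

**Step 4: the first coordinate cannot advance.** Suppose $u_t>1/2$ for some $t\le T$. Let $t_0<t$ be the last index with $u_{t_0}\le1/8$. Put $I=\{t_0+1,\dots,t-1\}$ and $G=\sum_{s\in I}\gamma_s^2$. The positive part of $u_s$ grows by at most $1/100$ per iteration, so $t_0\ge4$ and $u_{t_0+1}\le1/4$.

For $s\in I$, both $u_{s+1/2}$ and $u_{s+1}$ are positive. Hence $u_{s+1}\le u_s^+\le u_s+\gamma_s(\epsilon-f_s)$. Summing and applying Cauchy–Schwarz,

$$\frac14\le\epsilon\sqrt{TG}-\sum_{s\in I}\gamma_sf_s. \tag{B.6}$$

In particular $16\epsilon^2TG\ge1$. This gives $\ln T\le0.016\mu G$ and $\epsilon\sqrt{TG}\le4\epsilon^2TG\le0.004\mu G$. Substituting these bounds and (B.5) into (B.6) yields

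$$\frac14\le\Big(0.004+0.144-\frac16\Big)\mu G<0,$$

a contradiction. Thus (B.1) holds with probability at least $1/16-2/T$. ∎

## C Proof of Theorem 2 (matching schedule)

For large $T$, we have $\sum\gamma_t^2\le3\eta^2\ln T$. In this proof $C$ is independent of $\eta$, while $O(\cdot)$ may depend on it.

**Step 1: a noiseless reference path.** Let $\tilde Y_1=0$ and

$$\tilde X_t=\gamma_t\tilde Y_t,\qquad G_t=A(\tilde X_t),\qquad\tilde Y_{t+1}=\tilde Y_t-G_t .$$

This is a Halpern-type iteration. We bound its velocity, in the spirit of Sabach and Shtern (2017).

The point $\tilde X_{t+1}$ is a convex combination of $0$ and $\tilde X_t-\gamma_tG_t$. Monotonicity gives $\|\tilde X_t-\gamma_tG_t-x^*\|^2\le(1+L^2\gamma_t^2)\|\tilde X_t-x^*\|^2$. Hence $\|\tilde X_t\|\le2DT^{C\eta^2}$ for $t\le T+1$.

Put $\beta_t=1/\gamma_t$, $\nu_t=\beta_{t+1}-\beta_t$ and $P_t=G_t+\nu_t\tilde X_t=\beta_{t+1}(\tilde X_t-\tilde X_{t+1})$. Then

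$$\beta_{t+1}P_{t+1}=\beta_tP_t+\beta_{t+1}(G_{t+1}-G_t)+\beta_{t+1}(\nu_{t+1}-\nu_t)\tilde X_{t+1}.$$

We have $\langle G_{t+1}-G_t,P_t\rangle\le0$ and $\beta_{t+1}\|G_{t+1}-G_t\|\le L\|P_t\|$. Therefore

$$\beta_{t+1}\|P_{t+1}\|\le\sqrt{1+L^2\gamma_t^2}\ \beta_t\|P_t\|+\beta_{t+1}|\nu_{t+1}-\nu_t|\,\|\tilde X_{t+1}\|.$$

The coefficient $\beta_{t+1}|\nu_{t+1}-\nu_t|$ is $O(1/t)$ while the steps decrease, $O(1)$ at the switch, and zero afterwards. Its sum is $O(\ln T)$, so $\|P_t\|=O(\gamma_tT^{C\eta^2}\ln T)$. Since $\nu_t=O(\gamma_t)$, the same bound holds for $\|G_t\|$. Thus

$$\sum\|G_t\|^2=O\big(T^{C\eta^2}\ln^3T\big). \tag{C.1}$$

**Step 2: comparison with the noisy path.** Let $Z_t=Y_t-\tilde Y_t$ and

$$S_t=\sum_{s\le t}\mathbb E\big(\|V_s\|^2+\|V_{s+1/2}\|^2\big),\qquad H_t=\sum_{s\le t}\big(\|G_s\|^2+\gamma_s^2\,\mathbb E\|Z_s\|^2\big).$$

Assumption 2 and Lipschitz continuity give

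$$\mathbb E\|V_{s+1/2}\|^2\le2(1+\rho)\big(\mathbb E\|A(X_s)\|^2+r^2L^2\eta^2\,\mathbb E\|V_s\|^2\big).$$

The vector $V_s$ is either drawn at $X_s$ or equal to $V_{s-1/2}$. So for small $\eta$ we obtain $S_t\le C\sum_{s\le t}\mathbb E\|A(X_s)\|^2$. Since $\|A(X_s)\|\le\|G_s\|+L\gamma_s\|Z_s\|$, it follows that $S_t\le CH_t$.

Next, $\langle A(X_t)-G_t,Z_t\rangle\ge0$ and $\|A(X_{t+1/2})-A(X_t)\|\le rL\gamma_t\|V_t\|$. Expanding $Z_{t+1}=Z_t-(V_{t+1/2}-G_t)$ gives

$$\mathbb E\|Z_{t+1}\|^2\le(1+L^2\gamma_t^2)\,\mathbb E\|Z_t\|^2+r^2\mathbb E\|V_t\|^2+2\mathbb E\|V_{t+1/2}\|^2+2\|G_t\|^2 .$$

Summing, $\mathbb E\|Z_{t+1}\|^2\le CH_t$. Hence $H_{t+1}\le(1+C\gamma_{t+1}^2)H_t+\|G_{t+1}\|^2$. By (C.1), $S_T=O(T^{C\eta^2}\ln^3T)$, which is $O(T^{1/4})$ for small $\eta$. Finally, (A.2) yields

$$T\,\mathbb E\operatorname{Gap}(\bar X_T)\le4D^2\beta_T+CS_T=O\big(\sqrt{T/\ln T}\big).\qquad∎$$

## D Proof of Theorem 3 (resonance of the adaptive rule)

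Write $z=D-x=Re^{i\theta}$, so that $A=-i\lambda z$ and $z_1=D$. Define

$$F(z)=1-2r+\rho\,m(\theta)\,(1-2R^2+2RD\cos\theta),$$

and let $\bar F(R)$ be its average over $\theta$.

By hypothesis, we can choose $R_0\in(0,D)$ and a smooth $m$ with values in $(0,1]$ such that $\bar F(R_0)>0$. It suffices to let $m$ approximate the indicator of the set where the last factor is positive. Since $\bar F(R)\to-\infty$, there is $R_1>D$ with $\bar F(R_1)<0$. Put $\ell_j=\ln R_j^2$, and choose $\mu,\vartheta\in(0,1)$ so that

$$\bar F(R)\ge\mu\ \text{ if }|\ln R^2-\ell_0|\le\vartheta,\qquad\bar F(R)\le-\mu\ \text{ if }|\ln R^2-\ell_1|\le\vartheta .$$

Truncate the example outside $\|x\|\le4R_1$. All decoded vectors are then $O(\lambda)$. In this proof, constants do not depend on $\lambda$ or $\delta$, and both are taken small.

Let $h_t=\lambda\gamma_t$, so that $h_1=\lambda K$ is small. Let $y_t=\ln|z_t|^2$, and let $\tau$ be the first $t$ with $y_t\notin(\ell_0-\vartheta,\ell_1+\vartheta)$.

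**Step 1: one iteration.** Fix $2\le t\le\tau$, and note that $\{t\le\tau\}\in\mathcal F_{t-1}$. Abbreviate $h=h_{t-1}$ and $z=z_{t-1}=Re^{i\theta}$. The increments $\Gamma_s/\lambda^2$ of $h_s^{-2}$ are bounded. Hence $h_t$ and $h_{t+1}$ equal $h+O(h^3)$, and all points from $z_{t-1}$ to $z_{t+1}$ lie within $O(h)$ of $z$.

Let $\omega_k$ and $\omega_k'$ be the signs used in $\hat V_{k,t+1/2}$ and $\hat V_{k,t}$. Put $\xi_k=1+\sqrt{c\,m(\theta)}\,\omega_k$, and define $\xi_k'$ likewise. Then

$$\hat V_{k,t+1/2}=-i\lambda\big(\xi_kz+O(h+\delta)\big),\qquad\hat V_{k,t}=-i\lambda\big(\xi'_kz+O(h+\delta)\big).$$

Let $\xi,\xi'$ be the averages over $k$, and let $\chi=K^{-2}\sum_k(\xi_k-\xi_k')^2$. Conditionally on $\mathcal F_{t-1}$,

$$\mathbb E\xi=\mathbb E\xi\xi'=1,\qquad\mathbb E\xi^2=1+\rho\,m(\theta),\qquad\mathbb E\chi=2\rho\,m(\theta).$$

The rule (Ada) gives

$$h_{t+1}^{-2}-h_t^{-2}=\chi R^2+O(h+\delta). \tag{D.1}$$

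Since $\min m>0$, this increment has conditional mean at least a constant $c_1>0$.

The update consists of a step and a contraction toward $x=0$:

$$z_t^+=z_t+\gamma_tV_{t+1/2},\qquad z_{t+1}=z_t^++\nu(D-z_t^+),$$

where $\nu=1-h_{t+1}/h_t=\frac12h^2\chi R^2+O(h^3+\delta h^2)$. We have exactly

$$|z_t^+|^2-|z_t|^2=\gamma_t^2W_t+2\gamma_t\langle V_{t+1/2},z_{t+1/2}\rangle .$$

The uncompressed samples are orthogonal to $z_{t+1/2}$. So $n_t=2\gamma_t\langle V_{t+1/2},z_{t+1/2}\rangle/|z_t|^2$ is $O(\delta h)$, and it has conditional mean zero. Taking logarithms,

$$y_{t+1}-y_t=h^2\big[\xi^2-2r\xi\xi'+\chi(RD\cos\theta-R^2)\big]+n_t+O(h^3+\delta h^2).$$

The bracket has conditional mean $F(z)$.

We remove the dependence on $\theta$ with a corrector, as in the perturbed test function method (Kushner, 1984). Let $H$ be smooth on $\mathbb C\setminus\{0\}$ with $\partial_\theta H=F-\bar F$. Since $z_{t+1}-z_t=-ih\xi z+O(h^2+\delta h)$,

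$$H(z_{t+1})-H(z_t)=-h\xi\,\big(F(z)-\bar F(R)\big)+O(h^2+\delta h).$$

Therefore

$$y_{t+1}-y_t+h_{t-1}\big(H(z_{t+1})-H(z_t)\big)=h_t^2\bar F(|z_t|)+e_t+O(h^3+\delta h^2), \tag{D.2}$$

where $e_t$ is $\mathcal F_{t+1}$-measurable, $|e_t|=O(h^2+\delta h)$, and $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$.

**Step 2: one halving of the step-size.** Let $\sigma_0=1$, and let $\sigma_{j+1}$ be the first $t$ with $h_t\le h_{\sigma_j}/2$. Call block $j$ *successful* if $\sigma_{j+1}<\tau$ and $y_{\sigma_{j+1}}\in[\ell_0,\ell_1]$. Note that $y_1\in[\ell_0,\ell_1]$.

Suppose all earlier blocks were successful. Put $\sigma=\sigma_j$ and $\sigma'=\min\{\sigma_{j+1},\tau\}$, and condition on $\mathcal F_\sigma$. The increments (D.1) for $\sigma<t\le\sigma'$ add up to at most $3h_\sigma^{-2}+C$, so

$$\mathbb E(\sigma'-\sigma)\le Ch_\sigma^{-2}. \tag{D.3}$$

Conversely, the increments are bounded, so a completed block has at least $h_\sigma^{-2}/C$ iterations. The sum of $h_s^2$ over a completed block is thus at least a constant $c_2>0$.

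For $\sigma\le t\le\sigma'$, define $E_t$ by

$$y_t=y_\sigma+\sum_{s=\sigma}^{t-1}h_s^2\bar F(|z_s|)+E_t .$$

We bound $E_t$ by summing (D.2).

- The iteration $s=\sigma$ contributes $O(h_\sigma)$.
- The corrector terms contribute $O(h_\sigma)$ by summation by parts, since $H$ is bounded along the path and $h_s$ is monotone.
- By (D.3), the remainders contribute $O(h_\sigma+\delta)$ in expectation.
- By (D.3) and Doob's inequality, so do the maximal partial sums of $e_s$ over even and odd $s$.

Hence $\mathbb E\max_t|E_t|\le C(h_\sigma+\delta)$. Put $\vartheta'=\min\{\vartheta,\mu c_2\}/4$. With probability at least $1-C(h_\sigma+\delta)$, we have $\max_t|E_t|\le\vartheta'$. Each single drift term is also at most $\vartheta'$ in absolute value.

On this event the block is successful. Indeed, fix $t\in(\sigma,\sigma']$.

- If $y_s\le\ell_0+\vartheta$ for all $s\in[\sigma,t)$, then $y_t\ge\ell_0+\mu\sum_{s=\sigma}^{t-1}h_s^2-\vartheta'$.
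- Otherwise, start from the last $s<t$ with $y_s>\ell_0+\vartheta$. All later drift terms are positive, so $y_t\ge\ell_0+\vartheta-3\vartheta'>\ell_0$.

Thus there is no exit below, and by symmetry none above. So $\sigma'=\sigma_{j+1}<\tau$. The same inequalities, with $\mu c_2\ge\vartheta'$, give $y_{\sigma'}\in[\ell_0,\ell_1]$.

**Step 3: the gap.** Block $j$ succeeds with conditional probability at least $1-C(2^{-j}h_1+\delta)$, and it lasts at least $4^j$ iterations. Multiplying over the first $\lceil\log_2T\rceil$ blocks gives, for large $T$,

$$\mathbb P(\tau>2T)\ge\tfrac12T^{-C\delta}.$$

For $\delta=0$ this yields $\mathbb P(\tau=\infty)\ge1/2$, which is the last claim of the theorem.

Azuma's inequality, applied to (D.1) on each parity, shows that $\mathbb P(\tau>2T,\ h_T^{-2}<c_1T/2)$ is exponentially small in $T$. So with probability at least $\frac14T^{-C\delta}$, we have both $\tau>2T$ and $h_T\le C/\sqrt T$.

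Let $n=\lfloor a\sqrt T\rfloor$ for a small constant $a>0$. On this event $|z_T|\ge R_0/2$, and every $z_{t+1/2}$ with $T<t\le T+n$ is within $R_0/4$ of $z_T$. The sums $\Sigma_T=\sum_{t\le T}z_{t+1/2}$ therefore satisfy $|\Sigma_{T+n}-\Sigma_T|\ge nR_0/4$.

Testing the gap on the disk $|x-D|\le D$ gives $T\operatorname{Gap}(\bar X_T)\ge\lambda D|\Sigma_T|$. Hence

$$T\,\mathbb E\operatorname{Gap}(\bar X_T)+(T+n)\,\mathbb E\operatorname{Gap}(\bar X_{T+n})\ge\frac{\lambda DR_0}{16}\,n\,T^{-C\delta}$$

for all large $T$, which proves the theorem. ∎

## E Proof of Theorem 4 (fast rate without co-coercivity)

Both claims concern $r>1/2$. Completing the square gives

$$W_t\le\frac{r^2}{2r-1}\|V_{t+1/2}-V_t\|^2\le C\Gamma_t .$$

Conditionally on everything drawn before $V_{t+1/2}$, the mean of $\Gamma_t$ is at least that of $\|U_t\|^2$. So (A.2) yields

$$T\,\mathbb E\operatorname{Gap}(\bar X_T)\le4D^2\,\mathbb E\gamma_T^{-1}+C\,\mathbb E\sum\gamma_t\Gamma_t. \tag{E.1}$$

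Since $\Gamma_t\le4M^2$ and $b/\varphi(b)$ is non-decreasing,

$$\sum\gamma_t\Gamma_t\le4M^2\gamma_1+\frac{b_{T+1}}{\varphi(b_{T+1})}\sum\frac{\Gamma_t}{b_{t+1}}\le C+\frac{2b_{T+1}^2}{\varphi(b_{T+1})}.$$

We have $b_{T+1}=O(\sqrt T)$ and $\varphi(b)=O(b)$ for $b\ge b_1$. With (E.1), this proves the second claim. For the first, we bound the right side of (E.1) uniformly in $T$.

**Step 1: discarding the large steps.** Fix a small $\eta\in(0,1)$. Below, $C$ is independent of $\eta$, while $C_\eta$ may depend on it. Choose $B$ with $1/\varphi(B)\le\eta$ and $(\varphi(B)/B)^2\le\kappa^2+\eta$. Define

$$\pi_1=0,\qquad\pi_t=\gamma_{t-1}\mathbf 1\{b_{t-1}\ge B\}\quad(t\ge2).$$

These weights are $\mathcal F_{t-1}$-measurable, are at most $\eta$, and have total variation at most $2\eta$.

Over the iterations with $\pi_t=0$, the sum of $\Gamma_t$ is at most $B^2+8M^2$. Over the others, the sum of $\pi_t-\gamma_t\ge0$ is at most $\eta$. Also, since $\varphi(b)/b$ is non-increasing,

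$$\gamma_{t+1}^{-1}-\gamma_t^{-1}\le\frac{\varphi(b_t)}{b_t}(b_{t+1}-b_t)\le\frac12\Big(\frac{\varphi(b_t)}{b_t}\Big)^2\gamma_t\Gamma_t .$$

Using that $W_t$ is bounded and $W_t\le C\Gamma_t$, we conclude that

$$\sum\gamma_tW_t\le\sum\pi_tW_t+C_\eta,\qquad\sum\gamma_t\Gamma_t\le\sum\pi_t\Gamma_t+C_\eta,\qquad\gamma_T^{-1}\le\frac{\kappa^2+\eta}2\sum\pi_t\Gamma_t+C_\eta. \tag{E.2}$$

**Step 2: second moments.** Write $[v_t]^2=\mathbb E\sum\pi_t\|v_t\|^2$, which defines a seminorm on sequences. Let $A_t=A(X_{t+1/2})$, and let $A_t'$ be the value of $A$ at the point where $V_t$ was drawn. Put

$$\alpha=[A_t],\qquad e=[A_t-A_t'],\qquad J=\mathbb E\sum J_t .$$

Then $|[A_t']-\alpha|\le e$. Assumption 2 gives $[V_{t+1/2}]^2\le(1+\rho)\alpha^2$ and $[V_t]^2\le(1+\rho)(\alpha+e)^2$. By unbiasedness,

$$\mathbb E\sum\pi_t\langle V_{t+1/2},V_t\rangle=[A_t']^2+\mathbb E\sum\pi_t\langle A_t-A_t',V_t\rangle .$$

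Moreover, $\hat V_{k,t+1/2}-\hat V_{k,t}$ equals $A_t-A_t'$ plus the difference of two orthogonal noise terms. Their squared seminorms are at most $c\alpha^2$ and $c(\alpha+e)^2$. Cauchy–Schwarz now gives

$$\mathbb E\sum\pi_tW_t\le-\Delta\alpha^2+Ce(\alpha+e),\qquad\mathbb E\sum\pi_t\Gamma_t\le2\rho\alpha^2+Ce(\alpha+e). \tag{E.3}$$

**Step 3: absorbing the error.** In DE, the two query points differ by $r\gamma_tV_t$. In OptDA,

$$X_{t+1/2}-X_{t-1/2}=-(\gamma_{t-1}-\gamma_t)Y_t-(\gamma_{t-1}+r\gamma_t)V_t+r\gamma_{t-1}V_{t-1}.$$

So whenever $\pi_t>0$, both variants satisfy $\|A_t-A_t'\|^2\le C\eta\,(J_t+\|V_t\|^2+\|V_{t-1}\|^2)$. The variation bound on $\pi$ gives $[V_{t-1}]^2\le[V_t]^2+2\eta M^2$.

Let $N=1+J+\alpha^2$, which is finite for each $T$. We obtain $e^2\le C\eta(N+e^2)$. For small $\eta$, this implies $e(\alpha+e)\le C\sqrt\eta\,N$. Substituting (E.2) and (E.3) into (A.1) yields

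$$J+(\Delta-\kappa^2\rho D^2)\,\alpha^2\le C\sqrt\eta\,N+C_\eta .$$

The coefficient of $\alpha^2$ is positive by hypothesis. Fixing $\eta$ small enough therefore bounds $N$ independently of $T$. By (E.2) and (E.3), the right side of (E.1) is then bounded as well. ∎
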